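# Tight Bounds for Learning Generalized Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Scoring Rules (GSRs) are the anonymous voting rules that have a finite degree of consistency. We determine how many examples are needed to learn them. For all $m\ge3$ and $t\ge1$, the class of $t$-consistent GSRs on $m$ alternatives has Natarajan dimension $\Theta(m^2t^2\,m!)$ and sample complexity $\Theta((m^2t^2\,m!+\log\frac1\delta)/\epsilon)$. This replaces a bound of Haghtalab whose value, as we show, exceeds $(mt)!$. We then prove that, away from ties, a $t$-consistent rule depends on at most $mt-1$ linear statistics of the profile. As a consequence, neutral rules with fixed tie-breaking can be learned from a number of examples polynomial in $m$ and $t$. Under a lattice assumption, they cannot be learned in polynomial time.

## 1 Introduction

Suppose that a *designer* can name the winner of any election put before her, but cannot write down the rule she is following. We show her random profiles and try to predict her future decisions from her answers. If all we know is that her rule is a GSR of a given degree of consistency, *how many answers do we need?* And *which features of the rule account for this number?*

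Haghtalab studied the first question for the class $\mathcal F_{m,t}$ of $t$-consistent GSRs on $m$ alternatives. The main result of that paper (Theorems 8 and 9) is the bound
$$\text{N-Dim}(\mathcal F_{m,t})\le mdt^2\log dt+2dt\log mt,\qquad d=\text{N-Dim}(\mathcal F_{mt,1}),\tag{1}$$
on the Natarajan dimension, together with the sample complexity that follows from it. The paper leaves $d$ undetermined. It also suggests that neutral $t$-consistent rules might be learnable in polynomial time.

**Our Model:** We use realizable PAC learning. Profiles are drawn independently from an unknown distribution and are labelled by a rule in a known class. The learner may output any predictor. All implied constants are absolute.

We make three contributions.

- We prove that $\text{N-Dim}(\mathcal F_{m,t})=\Theta(m^2t^2\,m!)$ for all $m\ge3$ and $t\ge1$, and we determine the sample complexity up to a constant factor (Theorem 4). For $t=1$ the dimension lies between $\binom m2(m!-2)$ and $\binom m2m!$.
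- We show that, away from ties, $mt-1$ linear statistics determine the winner (Theorem 1). When ties are broken in a fixed order and $m\le t\le\sqrt{m!}/m$, the dimension falls to $\Theta(mt\,m!\log t)$ (Theorem 5).
- For neutral rules with fixed tie-breaking, we bound the dimension by $O((mt)^3\log mt)$ (Theorem 6). We also show that some condition on ties is necessary, and that learning in polynomial time is cryptographically hard.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 develops the geometry of GSRs, and Section 5 contains the learning bounds.

## 2 Related Work

Procaccia et al. (2009) studied the PAC-learnability of scoring rules and voting trees. Xia and Conitzer (2008, 2009) introduced GSRs and characterized them by anonymity and finite local consistency. The work closest to ours is Haghtalab's. More recently, Xia (2025) bounded the Natarajan dimension of rules described by $K$ hyperplanes by $O(K\,m!\log K+3^K\log m)$. That bound concerns a different parameter, and it allows an arbitrary winner for each sign pattern.

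Related bounds are known outside of voting. Daniely, Sabato and Shalev-Shwartz (2012) showed that all-pairs linear classifiers with $k$ labels in $\mathbb R^d$ have Natarajan dimension between $d\binom{k-1}2$ and $O(dk^2\log dk)$. Alon and Smorodinsky (2025) proved a Radon-type bound of $O(dt^2\log 2t)$ for two unions of $t$ convex sets. Applied to each pair of winners, it gives $\text{N-Dim}(\mathcal F_{m,t})=O(m^2t^2\,m!\log 2t)$, the best bound we can extract from earlier work. We remove the logarithm. For intersections of $t$ half-spaces, the analogous logarithm is necessary (Csikós, Mustafa and Kupavskii, 2019).

Chen et al. (2025) gave lower bounds quadratic in $t$ for the Radon-type problem. Neither those bounds nor the all-pairs lower bound applies to our class, whose convex pieces must be disjoint and must also cover every profile.

Two ingredients of our proofs are familiar. Evaluating pairwise classifiers by a knockout tournament is a standard device (Pontil and Verri, 1998), which we use for counting. The polyhedrality argument in Lemma 2 is standard for convex partitions (León and Ziegler, 2015).

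## 3 Preliminaries

### Basics of Voting

The alternatives are $[m]=\{1,\dots,m\}$, and a *vote* is a linear order on them. Throughout,
$$m\ge3,\qquad N=m!,\qquad k=mt.$$
All rules are anonymous, so a *profile* is a nonzero vector $p\in\mathbb Z_{\ge0}^N$ of vote counts. A *rule* $r$ maps profiles to $[m]$. A permutation $\sigma\in S_m$ renames the alternatives, and thereby permutes the coordinates of $\mathbb R^N$. We write $e_1,\dots,e_N$ for the unit vectors, $\Omega=\mathbb R^N_{>0}$, and $\overline\Omega=\mathbb R^N_{\ge0}$.

A rule is *locally consistent* on a set $\mathcal P$ of profiles if, whenever $p,q\in\mathcal P$ have the same winner, $p+q$ belongs to $\mathcal P$ and has that winner too. It is *$t$-consistent* if the profiles can be partitioned into $t$ such sets, some possibly empty.

### Generalized Scoring Rules

A GSR assigns a score vector to each vote, adds these vectors, and chooses the winner from the ordering of the coordinates of the sum. An anonymous rule is a GSR exactly when it is $t$-consistent for some $t$ (Xia and Conitzer, 2009).

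Let $\mathcal F_{m,t}$ be the class of anonymous $t$-consistent rules. Splitting each of the $t$ sets by winner gives an equivalent description. The profiles are partitioned into $k$ possibly empty *cells*, each closed under addition. Each alternative labels $t$ cells, and the rule returns the label of the cell containing the profile. We number the cells so that the number determines the label.

A profile and its positive integer multiples share a cell. Hence cells and rules extend to the nonzero rational points of $\overline\Omega$.

**Definition 1.** A nonzero rational point $p\in\overline\Omega$ is *decisive* for $r$ if $r$ is constant on the rational points of $\overline\Omega$ near $p$. Let $W_a$ be the closure of the set of decisive points with winner $a$.

We regard the alternatives $a$ with $p\in W_a$ as the tied winners at $p$.

## 4 Properties of GSRs

Fix $r\in\mathcal F_{m,t}$. We first pass from its cells to a polyhedral partition, and then bound the rank of that partition.

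### Cells and Regions

**Lemma 1.** *If $A$ and $B$ are finite subsets of distinct cells, then some linear form is positive on $A$ and negative on $B$.*

*Proof.* Otherwise, Gordan's theorem over $\mathbb Q$ gives nonnegative integers $\lambda_p,\mu_q$, not all zero, with $\sum_{p\in A}\lambda_pp=\sum_{q\in B}\mu_qq$. Profiles are nonnegative and nonzero, so this common vector is nonzero. It then belongs to both cells, a contradiction. □

The closure of the convex cone generated by a cell is called a *region* if it has nonempty interior. It inherits the number and label of the cell.

**Lemma 2.** *The regions $K_i$ cover $\overline\Omega$ and have disjoint interiors. There are nonzero linear forms $h_{ij}=-h_{ji}$ such that*
$$K_i=\{x\in\overline\Omega: h_{ij}(x)\ge0\text{ for every other region }K_j\}.$$
*Moreover, $W_a$ is the union of the regions labelled $a$.*

*Proof.* The finitely many closed cones cover the rational points, and hence cover $\overline\Omega$. This remains true after the nowhere dense ones are discarded.

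A rational interior point of $K_i$ is a nonnegative combination of finitely many profiles of cell $i$. By Lemma 1 it lies in no other cell. Thus the interiors are disjoint, and we can choose separating forms $h_{ij}$.

The displayed set is closed and convex, and it contains $K_i$. Its interior misses all other regions and so lies in $K_i$. Therefore it equals $K_i$.

Finally, the rational interior points of $K_i$ are decisive, are dense in $K_i$, and have its label as their winner. So every region labelled $a$ lies in $W_a$, and every region containing a decisive point with winner $a$ is labelled $a$. □

By a *facet* we mean an $(N-1)$-dimensional face of a region that meets $\Omega$. Its linear span is a *wall*. By Lemma 2 there are at most $\binom k2$ walls.

### Relation between Rank and Consistency

Although there may be quadratically many walls, few of them are linearly independent. To prove this, we sweep the orthant by a growing convex set and charge each increase in rank to a region that the sweep has just reached.

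**Lemma 3.** *The normals of the walls span a space of dimension at most $k-1$.*

*Proof.* Let $\mathcal A$ be the finite family of intersections of walls, including $\mathbb R^N$. For $c\in\Omega$, define
$$\varphi(x)=\sum_{j=1}^N(c_jx_j-\ln x_j),\qquad x\in\Omega.$$
This function is strictly convex and has compact sublevel sets. Its gradient is $c-1/x$, with the reciprocal taken coordinatewise. Choose $c$ so that the following holds.

(G) If $F,Z\in\mathcal A$ and $Z\not\subseteq F$, then no $q\in F\cap\Omega$ satisfies $\nabla\varphi(q)\perp F+Z$.

Such a $c$ exists. For fixed $F$ and $Z$, the offending values of $c$ lie in the image of $(F\cap\Omega)\times(F+Z)^\perp$ under the smooth map $(q,y)\mapsto1/q+y$. The domain has dimension less than $N$, so the image has measure zero.

Let $q_i$ be the unique minimizer of $\varphi$ on $K_i\cap\Omega$, and put $g_i=\nabla\varphi(q_i)$. Some region contains the global minimizer, so at most $k-1$ of the $g_i$ are nonzero.

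*Claim. If $Z\in\mathcal A$ is not contained in every wall, then for some $i$ the space $Z\cap g_i^\perp$ belongs to $\mathcal A$ and differs from $Z$.*

Apply the claim repeatedly, starting from $\mathbb R^N$. Each step lowers the dimension by one and uses a new index $i$ with $g_i\ne0$. After at most $k-1$ steps we reach a subspace contained in every wall, which proves the lemma.

To prove the claim, call a facet *bad* if its wall does not contain $Z$. Let $q\in\Omega$ minimize $\varphi$ over the union of the bad facets, and put
$$g=\nabla\varphi(q),\qquad B=\{x\in\Omega:\varphi(x)<\varphi(q)\}.$$
The set $B$ is open and convex, and it meets no bad facet.

Let $F$ be the intersection of the walls through $q$. A bad facet through $q$ contains a neighbourhood of $q$ in $F$, so $g\perp F$. Since $Z\not\subseteq F$, condition (G) shows that $g$ is not orthogonal to $Z$. Hence $Z'=Z\cap g^\perp$ has codimension one in $Z$.

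For each region $K$ containing $q$, let $T_K$ be its tangent cone at $q$. It is defined by the facets of $K$ through $q$. These cones cover $\mathbb R^N$ and have nonempty, disjoint interiors. Call such a region *early* if it meets $B$. The cones of the early regions cover the half-space $\{v:\langle g,v\rangle<0\}$.

*Step 1. If $K$ is early, then $T_K$ contains every $z\in Z$ with $\langle g,z\rangle<0$.*

Choose $\eta>0$ with $q+\eta z\in B$, and choose $y\in B\cap\operatorname{int}K$. For small $\lambda>0$, the point $y_\lambda=q+\lambda(y-q)$ lies in $B\cap\operatorname{int}K$, and $y_\lambda+\eta z$ lies in $B$. The segment joining these two points stays in $B$. It could leave $K$ only through a facet whose wall does not contain $z$, and such a facet is bad. Thus $y_\lambda+\eta z\in K$. Letting $\lambda\to0$ proves the step.

By taking limits, $T_K$ also contains the subspace $Z'$. So $Z'$ lies in the wall of every facet of $K$ through $q$.

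*Step 2. Some early region has a bad facet through $q$.*

Otherwise $T_K+Z=T_K$ for every early $K$. Every vector can be moved into $\{v:\langle g,v\rangle<0\}$ by adding an element of $Z$, so the early cones would cover $\mathbb R^N$. Then every region containing $q$ would be early, and no bad facet would pass through $q$. This contradicts the choice of $q$.

Fix such a region $K$, and let $H$ be the wall of its bad facet. By Step 1, $Z\cap H=Z'$. Hence $Z'\in\mathcal A$.

*Step 3. Some region containing $q$ is not early.*

Suppose that all are early, and fix $z\in Z$ with $\langle g,z\rangle<0$. By Step 1, adding $z$ maps each tangent cone into itself. The union of the cones other than $T_K$ is the complement of $\operatorname{int}T_K$. Therefore subtracting $z$ maps $\operatorname{int}T_K$ into itself, and so $-z\in T_K$. Since also $z\in T_K$, we get $z\in Z\cap H=Z'$, a contradiction.

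Let $K_i$ contain $q$ and not be early. Then $q_i=q$, so $Z\cap g_i^\perp=Z'$. This proves the claim. □

For $k\le N$ the bound is attained by partitioning according to the largest of the first $k$ coordinates.

Call a hyperplane *essential* if it contains an $(N-1)$-dimensional piece of $W_a\cap W_b$ for some $a\ne b$. Let $U$ be the span of the normals of the essential hyperplanes. Unlike walls, these objects depend only on $r$ and not on the choice of cells.

**Theorem 1.** *There are at most $\binom k2$ essential hyperplanes, and $\dim U\le k-1$. For regions $K_i,K_j$ with different labels, there are vectors $u_{ij}=-u_{ji}\in U$ such that*
$$W_a=\bigcup_{K_i\text{ labelled }a}\big\{x\in\overline\Omega:\langle u_{ij},x\rangle\ge0\text{ for all }K_j\text{ not labelled }a\big\}.\tag{2}$$
*In particular, $mt-1$ linear statistics determine the winner of every decisive profile.*

*Proof.* An essential hyperplane contains an $(N-1)$-dimensional piece of some $K_i\cap K_j$, so it equals $\ker h_{ij}$. It separates two points of $\Omega$, so it is not a coordinate hyperplane, and the piece meets $\Omega$. Hence it is a wall. The first sentence now follows from Lemmas 2 and 3.

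The essential hyperplanes cut $\Omega$ into open convex chambers. Within a chamber, the intersections of differently labelled regions lie in finitely many subspaces of codimension at least two. Removing these subspaces leaves a connected dense subset of the chamber, on which the closed sets $W_a$ are disjoint. So each chamber is contained in one $W_a$.

Let $K_i$ and $K_j$ have different labels. Suppose that $x\in\operatorname{int}K_i$ and $y\in\operatorname{int}K_j$ satisfy $y-x\in U^\perp$. After a small common translation, $x$ and $y$ lie in the same chamber, which is impossible. Thus $\operatorname{int}K_i+U^\perp$ and $\operatorname{int}K_j$ are disjoint open convex cones. Choose a nonzero $u_{ij}$ whose inner product is nonnegative on the first and nonpositive on the second. It is orthogonal to $U^\perp$, so it lies in $U$.

The set indexed by $K_i$ in (2) is closed and convex, and it contains $K_i$. Its interior misses every region not labelled $a$, so the set is contained in $W_a$. This proves (2). □

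## 5 Learning GSR

### Background on Learning Theory

For a class $\mathcal F$, the *growth function* $\pi_{\mathcal F}(s)$ is the largest number of labellings that $\mathcal F$ induces on $s$ points. A set is *shattered* if we can attach two distinct labels to each of its points so that $\mathcal F$ realizes every way of choosing one of the two at each point. The *Natarajan dimension* $\text{N-Dim}(\mathcal F)$ is the largest size of a shattered set.

The *sample complexity* $s_{\epsilon,\delta}(\mathcal F)$ is the least number of examples from which some learner achieves error at most $\epsilon$ with probability at least $1-\delta$, for every target and distribution. We take $\epsilon$ and $\delta$ below a small absolute constant.

**Theorem 2** (Shalev-Shwartz and Ben-David, 2014, Theorem 29.3; Pabbaraju, 2026). *If $\text{N-Dim}(\mathcal F)\ge2$ and $\pi_{\mathcal F}(s)<2^s$, then $\text{N-Dim}(\mathcal F)<s$ and*
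$$\Omega\Big(\frac{\text{N-Dim}(\mathcal F)+\log\frac1\delta}{\epsilon}\Big)\le s_{\epsilon,\delta}(\mathcal F)\le O\Big(\frac{s+\log\frac1\delta}{\epsilon}\Big).$$

Pabbaraju, building on Aden-Ali et al. (2023), states the upper bound with the DS dimension in place of $s$. This is the largest $d$ for which the labellings of some $d$ points include a finite nonempty family where every member has, for each coordinate, a neighbour differing only there. By induction, such a family has at least $2^d$ members. The property survives deleting coordinates. So $\pi_{\mathcal F}(s)<2^s$ forces the DS dimension below $s$.

We also use two counting results. Write $\Phi_d(s)=\sum_{i\le d}\binom si$, so that $\Phi_d(s)\le(es/d)^d$ for $s\ge d$. By Sauer's lemma, the sets $\{h>0\}$, for linear forms $h$ on $\mathbb R^N$, cut out at most $\Phi_N(s)$ subsets of $s$ points. For polynomials we use the following form of Warren's bound.

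**Theorem 3** (Goldberg and Jerrum, 1995). *If $M\ge D$, then $M$ real polynomials of degree at most two in $D$ variables take at most $(16eM/D)^D$ sign patterns in $\{-,0,+\}^M$.*

### Learnability of GSRs

Counting the behaviour of all $\binom k2$ separating forms on every sample point loses a logarithmic factor. We avoid this loss by evaluating each form only on the points where a knockout tournament needs it.

**Lemma 4.** *For $s\ge k^2N$,*
$$\pi_{\mathcal F_{m,t}}(s)\le\Big(\frac{4es}{k^2N}\Big)^{2k^2N}.$$

*Proof.* Fix $s$ profiles. Given a rule and cells $i<j$, use Lemma 1 to choose a form that is positive on the sample points in cell $i$ and negative on those in cell $j$. At any sample point, say that $i$ beats $j$ if this form is positive, and that $j$ beats $i$ otherwise. The cell containing the point beats every other cell there.

Fix a binary tree with leaves $[k]$, obtained by repeatedly splitting as evenly as possible. Run the knockout tournament on this tree at each sample point. The winner at the root is the cell containing the point. It therefore suffices to count the possible records of these $s$ tournaments, working upward from the leaves.

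Consider an internal node $v$, and let $w_v$ be the product of the numbers of leaves below its two children. Suppose that the winners at both children have been fixed for all sample points. The sample then splits into $w_v$ known groups, of sizes $s_1,\dots,s_{w_v}$, according to the pair that meets at $v$. Within each group, one linear form decides all the matches. Hence the number of outcomes at $v$ is at most
$$\prod_{i=1}^{w_v}\Phi_N(s_i)\le\Phi_{w_vN}(s)\le\Big(\frac{es}{w_vN}\Big)^{w_vN}.$$
The first inequality holds because choosing at most $N$ points from each group chooses at most $w_vN$ points in total.

There are at most $2^j$ internal nodes at depth $j$. If there are any, then $k/2^j>1$, and each has at most $\lceil k/2^j\rceil\le2k/2^j$ leaves below it. Thus $w_v\le k^2/4^j$. The function $x\ln(es/x)$ is positive and increasing on $(0,s]$, so
$$\ln\pi_{\mathcal F_{m,t}}(s)\le\sum_{j\ge0}2^j\,\frac{k^2N}{4^j}\ln\frac{4^jes}{k^2N}=2k^2N\ln\frac{4es}{k^2N}.$$
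Here we used $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$. □

We give two lower bounds. Both let many pairs of cells divide their common boundary independently. The first is sharper for small $t$.

**Lemma 5.** *If $k\le N$, then $\mathcal F_{m,t}$ shatters $\binom m2t^2(N-2)$ profiles, each with five voters.*

*Proof.* Let $M(p)\subseteq[k]$ be the set of indices at which $p_1,\dots,p_k$ attain their maximum. For $i<j$ in $[k]$ and $x\in[N]\setminus\{i,j\}$, choose a weight $w_{ijx}\in\{1,2\}$. Put
$$E_{ij}=\Big\{p:\ p_i=p_j>\sum_{x\ne i,j}w_{ijx}p_x\Big\}.$$
On $E_{ij}$ we have $M(p)=\{i,j\}$, so these sets are disjoint. Assign $E_{ij}$ to cell $j$, and assign every remaining profile $p$ to cell $\min M(p)$.

We check closure under addition. Let $p$ and $q$ lie in cell $c$. Then $c\in M(p)\cap M(q)$, so $M(p+q)=M(p)\cap M(q)$. There are two cases.

- This set contains some $i<c$. Then $p,q\in E_{ic}$, and so $p+q\in E_{ic}$ lies in cell $c$.
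- Its minimum is $c$. We need only exclude $p+q\in E_{cj}$ for $j>c$. If this held, then $p_c=p_j$ and $q_c=q_j$. Neither $p$ nor $q$ lies in $E_{cj}$, so both violate its strict inequality. Their sum then violates it too, a contradiction.

The profile $2e_i+2e_j+e_x$ lies in cell $j$ if $w_{ijx}=1$, and in cell $i$ if $w_{ijx}=2$. The weights can be chosen independently, and $\binom m2t^2$ pairs of cells have different labels. □

The second construction remains quadratic in $t$ however large $t$ is. It uses the faces of a product of two polygons.

**Lemma 6.** *If $k\ge8$, then $\text{N-Dim}(\mathcal F_{m,t})\ge(\lfloor k/4\rfloor-1)^2(N-4)$.*

*Proof.* Put $n=\lfloor k/4\rfloor-1$, and recall that $N\ge6$. For $0\le i\le n$, define
$$\alpha_i(p)=p_3-(2i+1)p_2+i(i+1)p_1,\qquad \beta_i(p)=p_5-(2i+1)p_4+i(i+1)p_1.$$
Let $Q$ be the set of profiles with $p_1>0$ on which all these forms are nonnegative. For $i,j\in[n]$, let
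$$A_i=\{p\in Q:\alpha_{i-1}(p)=\alpha_i(p)=0\},\qquad B_j=\{p\in Q:\beta_{j-1}(p)=\beta_j(p)=0\}.$$
On $A_i$ we have $p_2=ip_1$, so the $A_i$ are pairwise disjoint. Likewise, so are the $B_j$. For $p,q\in Q$, nonnegativity of the forms gives
$$p+q\in A_i\iff p,q\in A_i,\qquad p+q\in B_j\iff p,q\in B_j.\tag{3}$$

Choose an arbitrary linear form $\ell_{ij}$ for each $(i,j)\in[n]^2$, and partition the profiles into the following cells.

1. The profiles with $p_1=0$ form one cell.
2. The other profiles outside $Q$ form $2n+2$ cells, according to the first negative form in the list $\alpha_0,\dots,\alpha_n,\beta_0,\dots,\beta_n$.
3. The profiles in $Q$ outside every $A_i$ and every $B_j$ form one cell.
4. The remaining $2n$ cells are
$$A_i^*=A_i\setminus\bigcup_j\{p\in B_j:\ell_{ij}(p)<0\},\qquad B_j^*=B_j\setminus\bigcup_i\{p\in A_i:\ell_{ij}(p)\ge0\}.$$

Cells of the first two kinds are defined by homogeneous linear conditions, so they are closed under addition. The third is closed by (3). If $p,q\in A_i^*$, then $p+q\in A_i$. If also $p+q\in B_j$, then $p,q\in B_j$ by (3). Hence $\ell_{ij}$ is nonnegative on both, and on their sum. So $p+q\in A_i^*$. The same argument applies to $B_j^*$.

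There are $4n+4\le k$ cells. Since $n\le\lfloor m/2\rfloor t$, we can label the $A_i^*$ by the first $\lfloor m/2\rfloor$ alternatives and the $B_j^*$ by the others. We can then label the remaining cells so that no label is used more than $t$ times.

Let $v_{ij}=(1,i,i^2,j,j^2,0,\dots,0)$. We have $\alpha_l(v_{ij})=(i-l)(i-l-1)\ge0$, and similarly for $\beta_l$. Thus the $N-4$ linearly independent profiles
$$v_{ij},\ v_{ij}+e_6,\ \dots,\ v_{ij}+e_N$$
lie in $A_i\cap B_j$. A suitable $\ell_{ij}$ divides them between $A_i^*$ and $B_j^*$ in any prescribed way. These choices are independent over the $n^2$ pairs. □

**Theorem 4 (Main theorem).** *For all $m\ge3$ and $t\ge1$,*
$$\frac{m^2t^2\,m!}{192}\le\text{N-Dim}(\mathcal F_{m,t})<15\,m^2t^2\,m!$$
*and*
$$s_{\epsilon,\delta}(\mathcal F_{m,t})=\Theta\Big(\frac{m^2t^2\,m!+\log\frac1\delta}{\epsilon}\Big).$$
*Moreover, $\binom m2(m!-2)\le\text{N-Dim}(\mathcal F_{m,1})\le\binom m2m!$.*

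*Proof.* Take $s=15k^2N$. Since $(60e)^2<2^{15}$, Lemma 4 gives $\pi_{\mathcal F_{m,t}}(s)<2^s$.

If $k\ge14$, then $\lfloor k/4\rfloor-1\ge(k-7)/4\ge k/8$. Also $N-4\ge N/3$, so Lemma 6 gives the lower bound $k^2N/192$. If $k\le13$, consider the rules that elect 1 when a linear form is positive and 2 otherwise. They shatter the $N\ge k^2N/169$ unit vectors. Theorem 2 now yields both displayed statements.

For $t=1$, the lower bound is Lemma 5. For the upper bound, group the points of a shattered set by their unordered pair of attached labels. Each label has only one cell. So by Lemma 1, linear forms realize every strict sign pattern on a group. Each of the $\binom m2$ groups is therefore linearly independent, and has at most $N$ points. □

**Corollary 1.** $\text{N-Dim}(\mathcal F_{m,t})=\Theta\big(t^2\cdot\text{N-Dim}(\mathcal F_{m,1})\big)$.

This is the sharp form of (1), and it does not increase the number of alternatives. By contrast, the parameter $d$ in (1) is at least $\binom{mt}2((mt)!-2)$. In particular, $\mathcal F_{mt,1}$ cannot be learned from a number of examples polynomial in $m$ and $t$. By Lemma 5, this holds even for five-voter elections.

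### Tie-Breaking and Neutrality

The lower bounds above place their information in the way ties are broken. We now measure what remains without this freedom. For $r\in\mathcal F_{m,t}$, define
$$\bar r(p)=\min\{a:p\in W_a\},\qquad\mathcal T_{m,t}=\{\bar r:r\in\mathcal F_{m,t}\}.$$
The rules $r$ and $\bar r$ agree on decisive profiles. So a learner for $\mathcal T_{m,t}$ learns any $r\in\mathcal F_{m,t}$ under distributions supported on its decisive profiles. If $r=\bar r$, as for scoring rules that break ties in index order, it learns $r$ under all distributions.

**Theorem 5.** *Let $D=mt\,m!+(mt)^3$. Then*
$$\Omega(mt\,m!\log2t)\le\text{N-Dim}(\mathcal T_{m,t})\le O(D\log mt),$$
*and $s_{\epsilon,\delta}(\mathcal T_{m,t})=O((D\log mt+\log\frac1\delta)/\epsilon)$. For $m\le t\le\sqrt{m!}/m$, the dimension is $\Theta(mt\,m!\log t)$.*

*Proof.* By Theorem 1, we can write $u_{ij}=A^{\mathsf T}\theta_{ij}$, where the rows of the $(k-1)\times N$ matrix $A$ span $U$ and $\theta_{ij}\in\mathbb R^{k-1}$. There are at most $2^k$ choices for the set of cells that give regions. Given this set, (2) shows that the signs of the numbers $\langle\theta_{ij},Ap\rangle$ determine $\bar r(p)$.

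On $s$ profiles, these numbers are at most $sk^2$ quadratic polynomials in at most $D$ parameters. For $s\ge D$, Theorem 3 gives
$$\pi_{\mathcal T_{m,t}}(s)\le2^k\,(16esk^2/D)^D.\tag{4}$$
This is below $2^s$ for some $s=O(D\log k)$, and Theorem 2 gives the upper bounds.

For the lower bound, put $\mu=\lfloor m/2\rfloor$ and $d=N-\mu\ge5$. Csikós, Mustafa and Kupavskii (2019) proved that, for $d\ge4$, intersections of $t$ half-spaces shatter a set $Y\subset\mathbb R^d$ of size $\Omega(dt\log2t)$. (For bounded $t$, one half-space suffices.) Shift the finitely many half-spaces involved so that their boundaries avoid $Y$. After a perturbation and a translation, we may also assume that $Y$ is rational and positive.

Write a profile as $(p_1,\dots,p_\mu,y)$. For each $b\in[\mu]$, choose $t$ inequalities of the form $\langle w,y\rangle>\tau p_b$. Given a profile, let $b$ be the first index maximizing $p_1,\dots,p_\mu$. Elect $2b-1$ if all the inequalities for $b$ hold, and $2b$ otherwise. Splitting the latter case by the first violated inequality shows that this rule is $t$-consistent.

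Now consider the $\mu|Y|$ points $(e_b,y)$ with $y\in Y$, scaled to be integral. Using the shattering half-spaces independently for each $b$ shatters these points. They are decisive for each rule used, so the rules $\bar r$ shatter them too. □

An anonymous single-winner rule cannot be neutral at the profile that contains every vote once. We therefore impose neutrality before ties are broken. Let $\mathcal N_{m,t}$ consist of the rules $\bar r$, for $r\in\mathcal F_{m,t}$, such that $\sigma W_a=W_{\sigma(a)}$ for all $\sigma$ and $a$. The cells themselves need not be symmetric.

**Theorem 6.** *We have $\text{N-Dim}(\mathcal N_{m,t})=O((mt)^3\log mt)$ and*
$$s_{\epsilon,\delta}(\mathcal N_{m,t})=O\Big(\frac{(mt)^3\log mt+\log\frac1\delta}{\epsilon}\Big).$$

*Proof.* By neutrality, $S_m$ permutes the unit normals of the essential hyperplanes, taken with both signs. There are at most $k(k-1)$ of them. Pad them with zero vectors to a list $y_1,\dots,y_n$ with $n=k^2$. By Theorem 1, we can order the list so that $y_1,\dots,y_{k-1}$ span $U$. Use these vectors as the rows of $A$.

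Fixing the padding indices, we obtain an action of $S_m$ on $[n]$ with $\sigma y_j=y_{\sigma(j)}$. Since $S_m$ has two generators, there are at most $(n!)^2$ such actions. Fix a vote $l_0$. Every vote has the form $\sigma l_0$, and
$$y_j(\sigma l_0)=y_{\sigma^{-1}(j)}(l_0).$$
Thus, once the action is fixed, each entry of $A$ is a specified one of the $n$ numbers $y_j(l_0)$.

Together with the $\theta_{ij}$, this leaves at most $k^2+(k-1)\binom k2\le k^3$ real parameters. As in (4), for $s\ge k^3$,
$$\pi_{\mathcal N_{m,t}}(s)\le2^k\,((k^2)!)^2\,(16es/k)^{k^3}.$$
This is below $2^s$ for some $s=O(k^3\log k)$. Theorem 2 completes the proof. □

The next two propositions show the limits of this result. First, the tied winners cannot be replaced by an arbitrary neutral set of co-winners.

**Proposition 1.** *Consider the 3-consistent rules of the form $r(p)=\min R(p)$, where $\emptyset\ne R(p)\subseteq[m]$ and $R(\sigma p)=\sigma R(p)$ for all $\sigma$. This class has Natarajan dimension at least $\sqrt{m!}-2$.*

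*Proof.* Let $V_0\subset\mathbb Q^N$ be the $m$-dimensional space of vectors whose entry at a vote depends only on its top alternative. Vectors in $V_0^\perp$ have all plurality scores zero. Decompose $V_0^\perp$ into irreducible representations $V_1\oplus\dots\oplus V_J$. The irreducible rational representations of $S_m$ are absolutely irreducible, so each has dimension at most $\sqrt N$. Hence $J\ge(N-m)/\sqrt N\ge\sqrt N-2$.

Choose nonzero integer vectors $v_j\in V_j$. Choose an integer vector $b\in V_0$ with unique plurality winner 2, large enough that every $b+v_j$ is a profile.

For $I\subseteq[J]$, put $L=V_0+\sum_{j\in I}V_j$. Let $R(p)=[m]$ on $L$, and let $R(p)$ be the set of plurality winners elsewhere. Since $L$ is invariant, $R$ is neutral. Also, $r(b+v_j)$ equals 1 for $j\in I$ and equals 2 otherwise.

It remains to check 3-consistency. Take a matrix $G$ with kernel $L$, and split the profiles according to whether $Gp$ is zero, lexicographically positive, or lexicographically negative. Each part is closed under addition. On each, $r$ is either constant or plurality with ties broken in index order, so it is locally consistent. □

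Second, the polynomial sample bound is unlikely to be matched by a polynomial running time. Klivans and Sherstov (2009) proved that, for any constant $\gamma>0$, a polynomial-time PAC learner for intersections of $n^\gamma$ half-spaces on $\{0,1\}^n$ yields a polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem. Their result allows any efficiently evaluable hypothesis.

**Proposition 2.** *Suppose that $\mathcal N_{m,t}$ is PAC-learnable in time polynomial in $m,t,1/\epsilon,1/\delta$ on profiles given as lists of at most $m$ votes. Then intersections of $t$ half-spaces on $\{0,1\}^n$ are PAC-learnable in polynomial time.*

*Proof.* After appending a constant coordinate and shifting thresholds, write the half-spaces as $\langle w_i,x\rangle<0$ for $i\in[t]$, with no input on a boundary. Let $n$ now denote the new number of coordinates, and put $m=n+3$.

Define positional score vectors $(0,0,w_i,-M)\in\mathbb R^m$, where $M>n\max_{i,j}|w_{ij}|$. Give each alternative the largest of its $t$ positional scores, and let $r$ elect the first alternative with the highest result. Partitioning profiles by the lexicographically first maximizing pair (alternative, score vector) shows that $r\in\mathcal F_{m,t}$.

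Any positional score of $a$ and any positional score of $b\ne a$ are distinct linear forms, as a vote with $a$ first and $b$ last shows. So $W_a$ is the closure of the set where $a$ is the unique maximizer. It follows that $\bar r\in\mathcal N_{m,t}$.

Map an input $x$ to a profile of $n+1$ votes. In vote $j$, rank alternative 2 first and alternative $j+2$ last. Put alternative 1 in position $j+2$ if $j\le n$ and $x_j=1$, and in position 2 otherwise. Fill the other positions in a fixed order. This map is efficient and does not depend on the $w_i$.

Alternative 2 scores zero, alternative 1 scores $\max_i\langle w_i,x\rangle\ne0$, and all others have negative scores. The profile is therefore decisive, and 2 wins exactly when $x$ lies in the intersection. Running the assumed learner on the mapped examples learns the intersection. □

## 6 Conclusions

We determined the Natarajan dimension and the sample complexity of $t$-consistent GSRs up to absolute constants, for every $m\ge3$ and every $t$. The dimension is $\Theta(m^2t^2\,m!)$. Over a wide range of $t$, fixing the tie-breaking order reduces it by a factor of order $mt/\log t$. Adding neutrality makes it polynomial in $m$ and $t$, although learning remains hard under a lattice assumption.

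We do not know whether the exponent 3 in Theorem 6 is optimal. The exact order of $\text{N-Dim}(\mathcal T_{m,t})$ for very large $t$ also remains open.

## References

Aden-Ali, I.; Cherapanamjeri, Y.; Shetty, A.; and Zhivotovskiy, N. 2023. Optimal PAC bounds without uniform convergence. In *FOCS*.

Alon, N., and Smorodinsky, S. 2025. Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. arXiv:2506.17777.

Chen, W.; Ge, G.; Shu, Y.; Wang, Z.; and Xu, Z. 2025. A Tverberg-type problem of Kalai: Two negative answers to questions of Alon and Smorodinsky, and the power of disjointness. arXiv:2510.20770.

Csikós, M.; Mustafa, N. H.; and Kupavskii, A. 2019. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research* 20.

Daniely, A.; Sabato, S.; and Shalev-Shwartz, S. 2012. Multiclass learning approaches: A theoretical comparison with implications. arXiv:1205.6432.

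Goldberg, P. W., and Jerrum, M. R. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18:131–148.

Haghtalab, N. Learning generalized scoring rules. Manuscript, Carnegie Mellon University.

Klivans, A. R., and Sherstov, A. A. 2009. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences* 75(1):2–12.

León, E., and Ziegler, G. M. 2015. Spaces of convex $n$-partitions. arXiv:1511.02904.

Pabbaraju, C. 2026. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

Pontil, M., and Verri, A. 1998. Support vector machines for 3D object recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 20(6):637–646.

Procaccia, A. D.; Zohar, A.; Peleg, Y.; and Rosenschein, J. S. 2009. The learnability of voting rules. *Artificial Intelligence* 173:1133–1149.

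Shalev-Shwartz, S., and Ben-David, S. 2014. *Understanding Machine Learning*. Cambridge University Press.

Xia, L. 2025. A linear theory of multi-winner voting. arXiv:2503.03082.

Xia, L., and Conitzer, V. 2008. Generalized scoring rules and the frequency of coalitional manipulability. In *ACM EC*, 109–118.

Xia, L., and Conitzer, V. 2009. Finite local consistency characterizes generalized scoring rules. In *IJCAI*, 336–341.
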